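# Simulated Annealing with Time Dependent Energy Function via Flooded Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Simulated Annealing at inverse temperature $\beta_t=h^{-1}\log(1+t)$ for an energy function $U_t$ that changes at speed $t^{-\alpha}$. Convergence is known for $h>m/\alpha$, where $m$ is the depth of the deepest well. In that range the algorithm stays close to the current Gibbs measure. We remove this restriction. If $U_t$ runs through an arbitrary Lipschitz cycle, we compute for almost all parameters the exact power of $t$ in the distribution of the algorithm. This gives a necessary and sufficient condition for convergence at a polynomial rate. For arbitrary motions we prove a sharp sufficient condition, which involves the sum of the excess depths of all wells. In contrast to Hajek's theorem there is no critical cooling constant. Even when the minimum never moves, the algorithm can fail on any prescribed finite union of intervals of values of $h$ below $m/\alpha$ and succeed elsewhere.

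**Keywords:** Simulated Annealing, Large deviations, Metastability, Inhomogeneous Markov processes

**Short title:** Annealing in Moving Landscapes

## 1 Introduction

Simulated Annealing (SA) searches for the minima of a function $U$ on a finite set $X$ by running a Metropolis process $Y_t$ at a slowly increasing inverse temperature $\beta_t$. For a fixed $U$, Hajek (1988) determined when this works. The schedule $\beta_t=h^{-1}\log(1+t)$ succeeds if and only if $h\ge m$, where $m$ is the largest depth of a local minimum that is not global. Holley and Stroock (1988) gave an approach by spectral gaps and Sobolev inequalities. The methods of Freidlin and Wentzell (1984) led to a corresponding theory for general chains with rare transitions (see Tsitsiklis (1989), Chiang and Chow (1989), Catoni (1999)).

Frigerio and Grillo (1993) allowed the energy to depend on time, with $|\partial_tU_t|\le Ct^{-\alpha}$. They showed that the process follows the current Gibbs measure if $h>m/\alpha$. Löwe (1996) added bounds on the density with respect to this measure and on entrance times, and he expected the constant $m/\alpha$ to be optimal. Among his motivations were neural networks that run through a sequence of patterns and populations in a changing environment. Del Moral and Miclo (1999) and Robini and Reissman (2013) treated more general dynamics with an energy that settles down to a limit.

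The condition $h>m/\alpha$ says that the process relaxes faster than the landscape moves. It gives no information on what a given landscape does under faster cooling. This question is close to the theory of stochastic resonance. There Freidlin (2000) described the typical, essentially deterministic, motion between slowly changing wells, and Herrmann, Imkeller and Peithmann (2006) obtained large deviation estimates for two wells. Recently Landim and Lee (2026) identified the limit at fixed times for one-dimensional diffusions with two or more wells. These results concern a bounded number of periods. By time $t$, however, SA has seen $t^{1-\alpha}$ periods, a number exponentially large in $\beta_t$. Its fate is therefore decided by transitions that are exponentially unlikely in any single period.

Our aim is an analogue of Hajek's theorem for this situation. The landscape needs a time of order $e^{\beta_t\theta}$, $\theta=\alpha h$, to change. We show that on this scale the process sees a *flooded* landscape, in which each well is filled to a height $\theta$ above its bottom or until it overflows. The process waits in the resulting lakes and is carried along by them. The exponential cost of a change of lakes is the total ascent in the flooded landscape. This leads to three results.

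For cyclic motions, Theorem 3.4 gives an explicit function $W$ with
$$P(Y_t=y)=t^{-W_s(y)/h+o(1)},$$
where $s$ is the current phase of the cycle. It also gives a necessary and sufficient condition for convergence at a polynomial rate. There is no restriction on the graph or on the wells, which may appear, move, merge and vanish.

For arbitrary motions, Theorem 3.6 shows that SA converges if
$$\sum_i(m_i-\alpha h)^+<\min\{\delta,(1-\alpha)h\}.$$
Here the $m_i$ are the depths of the wells other than the lowest one, and $\delta$ bounds from below the bottom energy of those of depth at least $\alpha h$. The range $h>m/\alpha$ is the case in which no well is that deep. Both terms on the right are sharp (Theorem 4.2).

Finally, Theorem 4.1 shows that slower cooling can destroy convergence, and that below $m/\alpha$ every finite pattern of success and failure occurs. In particular, no constant depending only on $m$ and $\alpha$ can improve on $m/\alpha$, even if the global minimum stays at one point. For a minimum that jumps between wells this would be expected from the hysteresis described by Freidlin.

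Section 2 introduces the model and analyzes it on time intervals over which the energy hardly changes. Section 3 contains the convergence theorems and Section 4 the examples.

## 2 The Model

Let $q$ be an irreducible transition matrix on $X$ that is reversible with respect to a probability measure $\pi$. Neighbors, paths and connectedness refer to the graph with edges $\{u,v\}$, where $u\ne v$ and $q(u,v)>0$. The process $Y_t$ starts anywhere and jumps from $u$ to $v$ at rate
$$q(u,v)\exp\big(-\beta_t(U_t(v)-U_t(u))^+\big),\qquad \beta_t=\frac1h\log(1+t).\tag{1}$$
We assume that $U_t$ is Lipschitz in $t$ and that, for some $0<\alpha<1$,
$$\min_xU_t(x)=0,\qquad U_t(x)\le M,\qquad|\partial_tU_t(x)|\le C(1+t)^{-\alpha}.\tag{2}$$
Put
$$\theta:=\alpha h,\qquad H:=(1-\alpha)h,$$
so that $(1+t)^\alpha=e^{\beta_t\theta}$ and $(1+t)^{1-\alpha}=e^{\beta_tH}$. We say that SA *converges at a polynomial rate* if for each $E>0$ there is an $\varepsilon>0$ with $P(U_t(Y_t)\ge E)=O(t^{-\varepsilon})$.

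Along a sequence $\beta\to\infty$, a quantity $p_\beta$ has *exponent* $K$ if $-\beta^{-1}\log p_\beta\to K$. It is *negligible* if $K=\infty$.

For $V:X\to[0,\infty)$ let $\Phi(x,z)$ be the minimum, over all paths from $x$ to $z$, of the largest value of $V$ on the path. For $a\ge0$ the *flooded landscape* is
$$V^a(x):=\min_{z\in X}\max\{\Phi(x,z),V(z)+a\}.\tag{3}$$
In image analysis this is known as the h-minima transform (see Soille (2003)). Clearly $V\le V^a\le V+a$. For neighbors $u,v$ we have $V^a(v)\le\max\{V(v),V^a(u)\}$, and hence
$$(V^a(v)-V^a(u))^+=(V(v)-V^a(u))^+.\tag{4}$$

An *$a$-lake* is a connected component $L$ of a set $\{V\le\ell\}$ for which $\ell=\min_LV+a$. We have $V^a=\ell$ on $L$ and $V>\ell$ at its outer neighbors. In particular distinct $a$-lakes are disjoint.

We shall need estimates for processes with rare transitions twice: for $Y$ on short intervals, and for the sequence of lakes occupied in successive cycles. So we state them in general. Let $\Omega$ be finite, and let $c:\Omega\times\Omega\to[0,\infty]$ be such that every point can be reached from every other by steps of finite cost. A family of $\Omega$-valued processes $(Z_k)$, indexed by $\beta\to\infty$, *has cost $c$* if
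$$P(Z_{k+1}=y\mid Z_0,\dots,Z_k)=\exp\big(-\beta(c(Z_k,y)+o(1))\big)\tag{5}$$
uniformly in $k$ and in the past. The Markov property is not assumed. Condition (5) survives a restart at a stopping time, and for each $\beta$ we may choose the worst restart. Thus all estimates below are uniform in the starting time and the past.

The next three lemmas belong to the circle of ideas of Freidlin and Wentzell (1984) and Tsitsiklis (1989). We prove them because we need them under the weak hypothesis (5).

A *forest* $f$ is a set of arrows $u\to v$ without cycles or loops, with at most one arrow leaving each point. Points without an outgoing arrow are *roots*, and $|f|$ is their number. Let $F^a(x,y)$ be the minimum of $\sum_{(u\to v)\in f}c(u,v)+a|f|$ over the forests that lead $x$ to the root $y$, and put
$$d^a(x,y):=F^a(x,y)-F^a(y,y).\tag{6}$$

**Lemma 2.1** *Let $\beta^{-1}\log n\to a>0$. The probability that $Z$, started at $x$, hits $y$ within $n$ steps has exponent $d^a(x,y)$. If the term $o(1)$ in (5) is only bounded by $\eta$, the same holds up to an error $2|\Omega|\eta$ in the exponent.*

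**Proof:** We replace $Z$ by a homogeneous chain with the same discounted occupation measure, a device from Markov decision theory (see Puterman (1994)). Let $\tau$ be the hitting time, and let $T$ be independent with $P(T=k)=\rho(1-\rho)^k$. Put
$$\nu(u):=P(Z_{T\wedge\tau}=u),\qquad p(u,v):=P(Z_{(T+1)\wedge\tau}=v\mid Z_{T\wedge\tau}=u).$$
Then $p(y,y)=1$. For $u\ne y$ the entry $p(u,v)$ is an average of the probabilities (5), so it has exponent $c(u,v)$. If $\nu(u)=0$ we choose any row with these exponents. Moreover $\nu=\rho\delta_x+(1-\rho)\nu p$. With $r=\rho/(1-\rho)$ this gives
$$P(\tau\le T)=r\big((1+r)I-p\big)^{-1}(x,y)=\frac{\sum_{f\text{ leads }x\text{ to the root }y}r^{|f|}p(f)}{\sum_fr^{|f|}p(f)},$$
where $p(f)$ is the product of $p$ over the arrows of $f$. The second equality is the matrix forest theorem, which holds for every stochastic matrix (see Chebotarev and Agaev (2002)).

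Only forests in which $y$ is a root contribute. So $P(\tau\le T)$ has exponent $d^a(x,y)$ whenever $\rho$ has exponent $a$, and an error $\eta$ in (5) changes this by at most $2|\Omega|\eta$. Finally
$$(1-\rho)^nP(\tau\le n)\le P(\tau\le T)\le P(\tau\le n)+(1-\rho)^n .$$
Use $\rho=1/n$ on the left and $\rho=\beta^2/n$ on the right. □

By (6), $d^a$ is $|\Omega|$-Lipschitz in $a$, and $d^0(x,y)$ is the least cost of a path from $x$ to $y$. By the lemma, $d^a$ is nonincreasing in $a$ and satisfies the triangle inequality. Write $x\to_ay$ if $d^a(x,y)=0$. This relation is transitive, grows with $a$, and is constant on each of finitely many intervals $[a_j,a_{j+1})$, where $a_0=0$. Define the *depth* of $y$ by
$$m(y):=\min\{a\ge0:\text{ for some }z,\ y\to_az\text{ but not }z\to_ay\},\tag{7}$$
with $\min\emptyset=\infty$. We assume the aperiodicity condition

**(A)** $c(y,y)=0$ whenever $m(y)>0$.

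**Lemma 2.2**

*(a) If $\beta^{-1}\log n\to a>m(y)$, the expected fraction of the times $k\le n$ with $Z_k=y$ is at most $e^{-\beta\varepsilon}$ for some $\varepsilon>0$.*

*(b) If $0\le a<a'$, then outside a negligible event $Z$ visits $\{m>a\}$ within $e^{\beta a'}$ steps.*

*(c) If $0<a<m(y)$, then $P(Z_n=y\mid Z_0=y)$ has exponent $0$, uniformly in $n\le e^{\beta a}$.*

**Proof:** (a) Put $b=m(y)$ and take $z$ as in (7). Choose $\varepsilon$ with $b+3\varepsilon<a$ and $d^{b+3\varepsilon}(z,y)>0$. After a visit to $y$, the process hits $z$ within $e^{\beta(b+\varepsilon)}$ steps with probability at least $e^{-\beta\varepsilon}$. So the expected number of visits to $y$ before hitting $z$ is at most $2e^{\beta(b+2\varepsilon)}$. From $z$ it returns to $y$ within $e^{\beta(b+3\varepsilon)}$ steps with probability at most $1/2$. Hence a block of $e^{\beta(b+3\varepsilon)}$ steps contains on average at most $4e^{\beta(b+2\varepsilon)}$ visits to $y$.

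(b) Let $a<a''<a'$. By (a) the set $\{m>a\}$ is visited within $e^{\beta a''}$ steps with probability at least $1/2$. Now iterate.

(c) Increasing $a$ slightly, we may assume $a\in(a_j,a_{j+1})$, and we use induction on $j$. By Lemma 2.1 the process stays in $R=\{z:y\to_az\}$ up to time $e^{\beta a}$ with probability tending to one. Each $z\in R$ satisfies $z\to_{a_j}y$.

If $j=0$, then by (A) a path of cost zero and length exactly $|\Omega|$ leads from $z$ to $y$. We follow it during the last $|\Omega|$ steps. For $n<|\Omega|$ we use (A) alone.

If $j\ge1$, put $l=\lfloor e^{\beta(a_j-\varepsilon)}\rfloor$ with $\varepsilon$ small. The induction hypothesis covers $n\le l$. For larger $n$, the process is in $R$ at time $n-l$ with probability tending to one. It then hits $y$ within $l$ steps with exponent at most $|\Omega|\varepsilon$. Given this, it is at $y$ at time $n$ with exponent $0$, by induction. Let $\varepsilon\to0$. □

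Define, by downward recursion on the depth,
$$K^a(x,y):=\begin{cases}d^a(x,y)&\text{if }m(y)>a,\\[2pt] \min\limits_{z:\,m(z)>m(y)}\big\{K^a(x,z)+d^{m(y)}(z,y)\big\}&\text{otherwise.}\end{cases}\tag{8}$$

**Lemma 2.3** *Let $\beta^{-1}\log n\to a>0$. If $m(y)>a$, then $P(Z_n=y\mid Z_0=x)$ has exponent $K^a(x,y)$. If $a$ is not the depth of any point, this holds for all $y$, and $K^a(x,y)>0$ whenever $m(y)<a$.*

**Proof:** The first statement follows from Lemmas 2.1 and 2.2(c). For $m(y)<a$ we argue by downward induction on the depth.

For the lower bound on the probability, take a minimizer $z$ in (8). If $m(y)=0$, we ask the process to be at $z$ shortly before time $n$ and then to follow a cheapest path to $y$. If $m(y)>0$, put $l=\lfloor e^{\beta(m(y)-\varepsilon)}\rfloor$. We ask the process to be at $z$ at time $n-l$, to hit $y$ within $l$ steps, and to be at $y$ at time $n$. By Lemmas 2.1 and 2.2(c) the exponent is at most $K^a(x,y)+|\Omega|\varepsilon$.

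For the upper bound put $l_y=\lfloor e^{\beta(m(y)+\varepsilon)}\rfloor$. We show more, namely that a visit to $y$ during the last $l_y$ steps has exponent at least $K^a(x,y)-O(\varepsilon)$. By Lemma 2.2(b), outside a negligible event some $z$ with $m(z)>m(y)$ is visited during $[n-2l_y,n-l_y]$. For a given $z$ this has exponent at least $K^a(x,z)-O(\varepsilon)$. Indeed, this follows from Lemma 2.1 if $m(z)>a$, and otherwise from the induction hypothesis, since $2l_y\le l_z$. After that, $y$ must be hit within $2l_y$ steps, which has exponent $d^{m(y)+\varepsilon}(z,y)$. This proves the claim.

The asymptotics just proved hold uniformly for times in $[n,2n]$. So Lemma 2.2(a) gives the positivity. □

Now take $\Omega=X$ and the Metropolis cost of $V$. That is, $c(u,v)=(V(v)-V(u))^+$ for neighbors, $c(u,u)=0$, and $c=\infty$ otherwise. In this case all the quantities above can be read off from the flooded landscape.

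**Theorem 2.4** *For the Metropolis cost of $V$ the following hold.*

*(a) $d^a(x,y)$ is the least total ascent of $V^a$ along a path $\gamma$ from $x$ to $y$:*
$$d^a(x,y)=\min_\gamma\sum_i\big(V^a(\gamma_i)-V^a(\gamma_{i-1})\big)^+.\tag{9}$$

*(b) $m(y)=\min\{\Phi(y,z):V(z)<V(y)\}-V(y)$, which is Hajek's depth. The points with $m(y)>a$ are the lowest points of the $a$-lakes.*

*(c) If $a>0$ is not a depth and $x$ lies in an $a$-lake, then*
$$K^a(x,y)=d^a(x,y)+\Delta^a(y),\qquad\Delta^a(y):=V(y)+a-V^a(y).$$
*The term $\Delta^a\ge0$ vanishes exactly at the lowest points of the $a$-lakes.*

**Proof:** (a) Give each edge $\{u,v\}$ the weight $\max\{V(u),V(v)\}$. Add a vertex $\partial$ and join it to each $u$ by an edge of weight $V(u)+a$. Forests correspond to spanning trees of the extended graph. The quantity minimized in $F^a$ is the weight of the tree minus $\sum_uV(u)$.

Let $G$ be the extended graph with $y$ and $\partial$ identified. Its spanning trees correspond to the forests in which $y$ is a root. Such a forest leads $x$ to $y$ exactly if the tree contains a self-avoiding path $\gamma$ in $X$ from $x$ to $y$. Let $G_\ell$ consist of all vertices of $G$ and the edges of weight at most $\ell$. By Kruskal's algorithm, the least weight of a spanning tree containing $\gamma$ is
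$$\text{weight}(\gamma)+\int_0^\infty\big(\#\{\text{components of }G_\ell\cup\gamma\}-1\big)\,d\ell .$$
Subtracting the same expression for the empty path, we obtain
$$d^a(x,y)=\min_\gamma\int_0^\infty N_\ell(\gamma)\,d\ell .$$
Here $N_\ell(\gamma)$ counts the edges of $\gamma$ of weight greater than $\ell$ that close a cycle when these edges are added to $G_\ell$ one by one, beginning at $y$.

A step $u\to v$ of $\gamma$ with $V^a(u)\le\ell<V(v)$ is counted. Indeed, $u$ is connected to $\partial$ in $G_\ell$ by (3), and $v$ has already been connected to $y$. With (4) this proves "$\ge$" in (9).

Conversely, let $\gamma$ be a single step $u\to y$ with $N_\ell(\gamma)=1$. Then $u$ is connected to $\partial$ in $G_\ell$, so $V(u)\le\ell<V(y)$. The connection therefore uses no edge at $y$, and $V^a(u)\le\ell$. Thus $d^a(u,y)\le(V(y)-V^a(u))^+$ for all neighbors $u,y$. Now (4) and the triangle inequality give "$\le$".

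(b) Call the right-hand side $D$. We have $a<D$ exactly if $y$ is a lowest point of an $a$-lake. By (9) a lake is a closed communicating class of $\to_a$, so $m(y)\ge D$.

Let $a=D<\infty$, and take a path from $y$ to a lower point $z$ on which $V\le V(y)+a$. On this path $V^a\le V(y)+a$, with equality at $y$ and strict inequality at $z$. The first point $z'$ with strict inequality satisfies $y\to_az'$ but not $z'\to_ay$. So $m(y)=D$.

(c) Unfolding (8) shows that $K^a(x,y)\ge d^a(x,z)+K^a(z,y)$ for some $z$ with $m(z)>a$. Now apply Lemma 2.3 to the homogeneous lazy Metropolis chain of $V$. The Chapman–Kolmogorov equation gives the opposite inequality for every such $z$. Reversibility, (9) and $V^a(z)=V(z)+a$ give
$$\begin{aligned}K^a(z,y)&=V(y)-V(z)+d^a(y,z)\\&=V(y)-V(z)+d^a(z,y)+V^a(z)-V^a(y)=d^a(z,y)+\Delta^a(y).\end{aligned}$$
The minimum of $d^a(x,z)+d^a(z,y)$ equals $d^a(x,y)$ and is attained in the lake of $x$. Finally, (3) shows that $\Delta^a(y)>0$ if and only if $m(y)<a$. □

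These results apply to $Y$ as follows. A *window* is a sequence of intervals $[t,t']$ with $t\to\infty$ and $t'-t=t^{\alpha+o(1)}$, on which $U$ converges uniformly to some $V$. Realize $Y$ by a Poisson clock of rate two, with jump probabilities equal to half the rates (1). Outside a negligible event the clock rings between $t'-t$ and $3(t'-t)$ times. Given the clock, the jump chain has the Metropolis cost of $V$ with $\beta=\beta_t$. So on a window the results above hold for $Y$ with $a=\theta$.

We close this section with a consequence of the evolution equation for the density used by Löwe (1996).

**Lemma 2.5** *There is a constant $C_1$ such that, for $\varepsilon\le1\le t\le t'\le t+\varepsilon t^\alpha$,*
$$P(Y_{t'}=y\mid Y_t=x)\le C_1\exp\big(-\beta_t(U_{t'}(y)-U_t(x)-C_1\varepsilon)\big).$$

**Proof:** Let $f_r(y)=P(Y_r=y\mid Y_t=x)e^{\beta_rU_r(y)}/\pi(y)$, and let $\mathcal L_r$ be the generator at time $r$. Reversibility gives $\partial_rf_r=\mathcal L_rf_r+\partial_r(\beta_rU_r)f_r$. By the maximum principle, $\log\max f_r$ grows by at most $\int_t^{t'}\max_z|\partial_r(\beta_rU_r(z))|\,dr$. By (2) this is at most $C\varepsilon\beta_t+O(1)$. □

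## 3 Convergence of the Algorithm via Flooded Landscapes

We begin with cyclic motions. A *loop* is a Lipschitz map $s\mapsto V_s\in\mathbb R^X$ of period one with $\min V_s=0$. We call $s$ the *phase*. The energy function
$$U_t:=V_{\varphi(t)},\qquad\varphi(t):=(1+t)^{1-\alpha},\tag{10}$$
satisfies (2). From now on "lake" means $\theta$-lake. We write $d_s$ and $\Delta_s$ for the functions $d^\theta$ and $\Delta^\theta$ of $V_s$. Both are continuous in $s$.

A phase $s$ is *critical* if $V_s(u)-V_s(v)=\theta$ for some $u,v$. The lakes depend only on which of the inequalities $V_s(u)-V_s(v)\le\theta$ hold, so they do not change between critical phases. We call $\theta$ *regular* if

**(R1)** each period contains only finitely many critical phases, and $0$ is not critical;

**(R2)** the lakes at a critical phase are either those immediately before it or those immediately after it.

**Lemma 3.1** *Almost every $\theta>0$ is regular. For a piecewise linear loop, all but finitely many are.*

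**Proof:** Consider the finitely many functions $f(s)=V_s(u)-V_s(v)$. Let $N$ consist of the phase $0$, the phases at which some $f$ is not differentiable, and the phases at which two of the functions have equal values but different derivatives. Phases of the last kind are isolated for each pair, so $N$ is a null set. As $f$ is Lipschitz, $f(N)$ and $f(\{f'=0\})$ are null sets. In the piecewise linear case they are finite.

Let $\theta$ avoid all these images. Then every solution of $f(s)=\theta$ is a transversal crossing, which gives (R1). Moreover, all functions that equal $\theta$ at a given phase cross in the same direction. If they increase, the lakes at this phase are those before it. If they decrease, the lakes are those after it. □

Let $\theta$ be regular, let $s<s'$ be noncritical, and let $L$ be a lake of $V_s$. A *history* from $(s,L)$ to $(s',y)$ consists of points $x_0\in L,x_1,\dots,x_k=y$ and phases $s=r_0\le r_1\le\dots\le r_k=s'$. We require that $x_{i-1}$ lies in a lake of $V_r$ for every noncritical $r\in(r_{i-1},r_i)$. Thus a history moves instantaneously and waits only in lakes. Define the *action*
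$$A(s,L;s',y):=\inf\sum_{i=1}^kd_{r_i}(x_{i-1},x_i),\tag{11}$$
where the infimum is over all such histories.

The function $d_r$ vanishes between points of one lake. By continuity this remains true at an adjacent critical phase. We may therefore use lakes as arguments of $d_r$ and $A$.

**Theorem 3.2** *Let $x\in L$, and let $\varphi(t)=n+s+o(1)$ and $\varphi(t')=n+s'+o(1)$, where $n\to\infty$ through the integers. Then, with $\beta=\beta_t$, the probability $P(Y_{t'}=y\mid Y_t=x)$ has exponent*
$$A(s,L;s',y)+\Delta_{s'}(y).$$

**Proof:** We measure time by the phase $\varphi-n$. Consider intervals of phases whose length tends to zero but is at least of order $\beta^{-1/2}$. Along subsequences these are windows, so the estimates of Section 2 hold uniformly for them.

*Upper bound on the probability.* Fix a small $\varepsilon>0$. Let $\eta\to0$ so slowly that $\eta\ge\beta^{-1/2}$ and that both terms $o(1)$ in the statement are $o(\eta)$. Choose $s=r_0<\dots<r_N=s'-\eta$ such that each critical phase in $(s,s')$ is the midpoint of an interval $[r_{i-1},r_i]$ of length $2\varepsilon$, and all other intervals have length between $\eta$ and $2\eta$.

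By Lemma 2.2(b), outside a negligible event $Y$ visits a lake of $V_{r_i}$ during $[r_i,r_i+\eta/2]$ for every $i\ge1$. Let $L_i$ be the first lake visited there, and put $L_0=L$. We bound the probability of a given sequence $(L_i)$ by conditioning successively at these visits.

On a short interval, Lemma 2.1 bounds the probability of a given $L_i\ne L_{i-1}$ by $\exp(-\beta(d_{r_i}(L_{i-1},L_i)-o(1)))$. At distance at least $\varepsilon$ from the critical phases, the value of $d_r$ between distinct lakes is bounded below by a positive constant. So the bound may be written as
$$\exp\big(-\beta(1-o(1))\,d_{r_i}(L_{i-1},L_i)\big).$$
In this form it also holds for $L_i=L_{i-1}$, and the errors do not accumulate.

On the interval around a critical phase $b$, the last sentence of Lemma 2.1 gives the bound $\exp(-\beta(d_b(L_{i-1},L_i)-O(\varepsilon)))$. The final passage from $L_N$ to $y$ has exponent $d_{s'}(L_N,y)+\Delta_{s'}(y)$ by Lemma 2.3 and Theorem 2.4(c).

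The terms $d$ add up to the cost of a history, and there are at most $|X|^N=e^{o(\beta)}$ sequences. Letting $\varepsilon\to0$ gives the upper bound.

*Lower bound.* Take a history. Merge the moves made at equal phases, which does not increase the cost, and insert trivial moves at $s$ and at all critical phases. We obtain phases $s=r_0<\dots<r_k=s'$ and lakes $L_i$ occupied during $(r_{i-1},r_i)$. With $L_0=L$ the cost is
$$\sum_{i=0}^{k-1}d_{r_i}(L_i,L_{i+1})+d_{s'}(L_k,y).$$

Fix $\varepsilon>0$, and start the process in $L_i$ at any phase in $[r_{i-1}+\varepsilon,r_i-\varepsilon]$. It stays in $L_i$ until $r_i-\varepsilon$ with probability tending to one. Indeed, this interval is covered by $O(\beta^{1/2})$ windows, and in each of them an exit has exponent bounded away from zero. By a diagonal argument the same holds if $\varepsilon\to0$ slowly enough, which we now assume.

It remains to pass each phase $r=r_i$, $i<k$. By (R2) there are two cases.

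If $L_{i+1}$ is a lake of $V_r$, we apply the first statement of Lemma 2.3 to the window $[r-\varepsilon,r+\varepsilon]$. For $i=0$ this window begins at the starting time. From any point of $L_i$, the process ends at a lowest point of $L_{i+1}$ with exponent $d_r(L_i,L_{i+1})$.

Otherwise $L_i$ is a lake of $V_r$. By Lemma 2.1 the process stays in $L_i$ during $[r-\varepsilon,r+\varepsilon]$ with probability tending to one. It then hits $L_{i+1}$ during $[r+\varepsilon,r+2\varepsilon]$ with exponent $d_r(L_i,L_{i+1})$.

The last window, which begins at $s'-\varepsilon$, contributes $d_{s'}(L_k,y)+\Delta_{s'}(y)$. Multiplying these finitely many probabilities proves the lower bound. □

Since the probabilities sum to one, for each $L$ there is a lake $L'$ with $A(s,L;s',L')=0$.

We now pass from a bounded number of cycles to all of them. Let $\Lambda$ be the set of lakes of $V_0$. Put $p=|X|!$ and
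$$\hat c(L,L'):=A(0,L;p,L'),\qquad L,L'\in\Lambda.\tag{12}$$
We take $p$ cycles at a time because a single cycle may permute the lakes. Let $\hat d^a$, $\hat m$ and $\hat K^a$ be given by (6)–(8) for the finite cost $\hat c$. Between lakes, $\to_a$ refers to this cost. We call $\hat m(L)$ the *dynamic depth* of $L$.

Fix an integer $n_0\ge0$. Let $I_j$ be the time interval on which
$$n_0+pj-(\log(j+2))^{-1/2}\le\varphi\le n_0+pj .$$
Let $Z_j$ be the first lake in $\Lambda$ that is visited during $I_j$, or some fixed lake if none is visited.

**Lemma 3.3** *The cost $\hat c$ satisfies (A), and $(Z_j)_{J\le j\le2J}$ has cost $\hat c$ for $\beta=H^{-1}\log J$, also conditionally on the earlier $Z_j$. For every $L\in\Lambda$, with positive probability $Z_j$ stays in $\{L':L\to_HL'\}$ for all large $j$.*

**Proof:** Just before an integer phase, a history waits in a lake of $V_0$. So $\hat c(L,L')$ is the least cost of $p$ consecutive steps for the cost $A(0,\cdot\,;1,\cdot)$. Each row of $\hat c$ contains a zero. Hence a lake with $\hat m(L)>0$ lies on a closed walk of such steps with cost zero. A shortest such walk has length at most $|X|$, and this length divides $p$. This proves (A).

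Given $Z_1,\dots,Z_{j-1}$, the event that no lake is visited during $I_j$ is negligible by Lemma 2.2(b). Each value of $Z_j$ has conditional probability at least $e^{-O(\beta)}$, because $Y$ can go anywhere in one unit of time with such a probability. So the event is still negligible given $Z_1,\dots,Z_j$.

Outside this event we apply Theorem 3.2, starting from the visit that defines $Z_j$. Both at the beginning and at the end of $I_{j+1}$, the probability that $Y$ is in $L'$ has exponent $\hat c(Z_j,L')$. If $Y$ is in $L'$ at the beginning, then $Z_{j+1}=L'$. If $Y$ visits $L'$ during $I_{j+1}$, it is still there at the end with probability tending to one. This proves (5).

By Lemma 2.1 and transitivity, the set $\{L':L\to_HL'\}$ is left during $[J,2J]$ with probability at most $J^{-\varepsilon}$, for some $\varepsilon>0$. Sum this over $J=2^iJ_0$ with $J_0$ large, and note that $P(Z_{J_0}=L)>0$. □

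Define
$$w(L):=\begin{cases}0&\text{if }\hat m(L)>H,\\[2pt] \min\limits_{L':\,\hat m(L')>\hat m(L)}\big\{w(L')+\hat d^{\,\hat m(L)}(L',L)\big\}&\text{otherwise,}\end{cases}$$
and, for noncritical $s\in(0,1]$,
$$W_s(y):=\min_{L\in\Lambda}\big\{w(L)+A(0,L;s,y)\big\}+\Delta_s(y).\tag{13}$$
We can now state the main result.

**Theorem 3.4** *Let $U_t$ be given by (10). Assume that $\theta=\alpha h$ is regular and that $H=(1-\alpha)h$ is not the dynamic depth of a lake. Then the following hold for every starting point.*

*(a) If $t\to\infty$ and $\varphi(t)$ converges modulo one to a noncritical phase $s\in(0,1]$, then for all $y\in X$*
$$P(Y_t=y)=t^{-W_s(y)/h+o(1)} .$$

*(b) SA converges at a polynomial rate if and only if the following condition holds.*

**(C)** *Whenever $\hat m(L)>H$, $s\in(0,1]$ is noncritical, and $L'$ is a lake of $V_s$ with $A(0,L;s,L')=0$, the lake $L'$ contains a global minimum of $V_s$.*

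**Proof:** (a) By induction on the depth, $w(L)=\min_{L'}\hat K^H(L',L)$. The minimum is unchanged if we require $\hat m(L')>H$. Lemma 2.3, applied between $j/2$ and $j$, therefore shows that $P(Z_j=L)$ has exponent at least $w(L)$.

Suppose $\hat m(L)>H$. Every $L'$ with $L\to_HL'$ then has $\hat K^H(L',L)=0$. So $P(Z_j=L)$ has exponent $0$ by Lemmas 3.3 and 2.3. Applying Lemma 2.3 once more, starting from these lakes, we see that $P(Z_j=L)$ has exponent $w(L)$ for every $L$.

Now write $\varphi(t)=n_0+pj+s+o(1)$ with $0\le n_0<p$. Condition on the visit that defines $Z_j$ and apply Theorem 3.2. This gives the exponent (13), and $e^{\beta_t}=(1+t)^{1/h}$.

(b) By Lemma 2.3, $w(L)=0$ if and only if $\hat m(L)>H$. Hence the zeros of $W_s$ are exactly the lowest points of the lakes $L'$ that occur in (C). If (C) fails, then by (a) a point of positive energy has probability $t^{-o(1)}$ along a sequence of times.

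Suppose (C) holds and fix $E>0$. By compactness it suffices to consider a sequence $t\to\infty$ along which $\varphi(t)$ converges modulo one to some $s$. Take a small $\varepsilon>0$ for which $s-\varepsilon$ is noncritical. By (a), at the time with phase $\varphi(t)-\varepsilon$ the energy of $Y$ is below $E/2$, except with polynomially small probability. By Lemma 2.5, a rise from there to $E$ at time $t$ has exponent at least $E/2-O(\varepsilon)>0$. □

**Remarks 3.5**

1. For a fixed asymmetric double well of depth $m>\theta$, the upper lake has dynamic depth $m-\theta$. Condition (C) then reads $m-\theta<H$, which is Hajek's threshold $h>m$.

2. The map $(\alpha,h)\mapsto(\theta,H)$ is a bijection onto the open quadrant. The theorem excludes a null set of values of $\theta$ and, for each remaining $\theta$, at most $|X|$ values of $H$. We do not treat these borderline cases. When (C) fails, the theorem also does not always exclude convergence at a rate slower than every power.

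3. The proof of Theorem 3.2 does not use periodicity. Suppose that each cycle is drawn independently from a finite list of loops with a common $V_0$, and that $\theta$ is regular for all of them. The loops drawn after $I_j$ are independent of the past. So part (a) holds for the averaged probabilities with the same proof, provided $A$ is also minimized over the loops.

We turn to arbitrary energy functions satisfying (2). Number the points of $X$. For a given $V$, say that $z$ *precedes* $y$ if $V(z)<V(y)$, or if $V(z)=V(y)$ and $z$ has the smaller number. Let $g$ be the first point. For $y\ne g$ put
$$m^*(y):=\min\{\Phi(y,z):z\text{ precedes }y\}-V(y).$$
This is Hajek's depth with ties broken, so that each well is counted once. The positive values of $m^*$ are the lengths of the finite bars in the zero-dimensional persistence barcode of $V$ (see Edelsbrunner and Harer (2010)).

**Theorem 3.6** *Assume (2). Suppose that every limit point $V$ of $U_t$, as $t\to\infty$, satisfies*
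$$\sum_{y\ne g}(m^*(y)-\theta)^+\le S,\qquad V(y)\ge\delta\ \text{ whenever }m^*(y)\ge\theta.\tag{14}$$
*If $S<\min\{\delta,H\}$, then for every $E>0$*
$$P(U_t(Y_t)\ge E)\le t^{-\min\{E,\,\delta-S\}/h+o(1)} .$$
*Moreover, the first time $\tau$ with $U_\tau(Y_\tau)<E$ satisfies $P(\tau>t)\le\exp(-t^{(H-S)/h-o(1)})$.*

**Proof:** Let $V$ be a limit point. We first show that $d^\theta(x,g)\le S$ for all $x$. Take a minimal spanning tree of $X$ for the weights $\max\{V(u),V(v)\}$. Each component of $\{V\le\ell\}$ spans a subtree. So the tree path from $x$ to $g$ leaves each component at most once, and it never leaves the component of $g$.

A step $u\to v$ with $V^\theta(u)\le\ell<V(v)$ leaves a component whose first point $y$ satisfies $V(y)+\theta\le\ell<V(y)+m^*(y)$. Integrating over $\ell$ and using (4) and (9) gives the claim.

Next let $0<a<\theta$ exceed all values of $m^*$ below $\theta$. The first point $y$ of an $a$-lake that does not contain $g$ has $m^*(y)>a$. Hence $m^*(y)\ge\theta$ and $V(y)\ge\delta$. Call these lakes *high*. Since $\delta>0$, all global minima of $V$ lie in the $a$-lake of $g$. For a global minimum $g'$, any point $x$, and a point $z$ of a high lake we obtain
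$$d^\theta(x,g')\le S,\qquad d^\theta(g',z)\ge V^a(z)-\theta\ge\delta+a-\theta.\tag{15}$$

Put $t_0=3$ and $t_{k+1}=t_k+t_k^\alpha/\log t_k$. Let $g_k$ minimize $U_{t_k}$, and let $b_k$ be the probability that $Y$ does not visit $g_k$ during $[t_k,t_{k+1}]$. Along subsequences, $[t_k,t_{k+2}]$ is a window with a limit $V$ of which $g_k$ and $g_{k+1}$ are global minima. By (15), whatever the past, $g_{k+1}$ is visited during $[t_{k+1},t_{k+2}]$ with probability at least $e^{-\beta(S+o(1))}$.

Let $a<a'<\theta$. By Lemmas 2.2(b) and 2.1, from any point the process visits $g_{k+1}$ or a high lake within time $e^{\beta a'}$ with probability $e^{-o(\beta)}$. By iteration, one of the two is visited during $[t_{k+1},t_{k+2}]$ outside a negligible event. Hence, after a visit to $g_k$, missing $g_{k+1}$ has exponent at least $\delta+a-\theta$ by (15). Letting $a\uparrow\theta$ yields
$$b_{k+1}\le\big(1-e^{-\beta(S+o(1))}\big)b_k+e^{-\beta(\delta-o(1))}.$$

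There are $e^{\beta_t(H+o(1))}$ indices $k$ with $t/2\le t_k\le t$. Since $S<H$, iteration gives $b_k\le e^{-\beta(\delta-S-o(1))}$. For $t\in[t_{k+1},t_{k+2}]$, the first assertion now follows from Lemma 2.5, applied from the visit to $g_k$.

For the second assertion, note that for large $t$ the event $\tau>t$ forces the process to miss $g_k$ in every interval $[t_k,t_{k+1}]\subset[t/2,t]$. □

**Remark 3.7** Let $m$ bound all depths $m^*$. If $h>m/\alpha$, we may take $S=0$ and $\delta$ arbitrarily large, and we recover the known range. If there are at most $k$ wells besides the lowest one, all with bottom energy at least $\delta>0$, it suffices that
$$h>\max\Big\{\frac{km}{1+(k-1)\alpha},\ \frac{m-\delta/k}{\alpha}\Big\}.$$
This bound is strictly smaller than $m/\alpha$. Unlike the estimates of Löwe (1996), ours are asymptotic and do not provide explicit constants.

## 4 Optimality of the Conditions

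In both examples $q$ is the simple random walk on the graph described. A vertex $0$ has energy $0$ at all times, and all other vertices have energy at least $\delta>0$. We write $G$ for the lake containing $0$.

We use the following consequence of Lemma 2.1 and the continuity of $\hat d^a$ in $a$. Suppose $b=\min_{L'\ne L}\hat c(L,L')$ is attained at $L''$. Then $L\to_bL''$, whereas for $a<b$ the relation $L\to_aL'$ holds only for $L'=L$.

**Theorem 4.1** *Let $0<\alpha<1$ and $m>0$. Let $J$ be a finite union of open intervals whose closures are disjoint and lie in $(0,m/\alpha)$. There is a piecewise linear loop with unique global minimum $0$ at all phases, and with all other depths at most $m$, such that for all but finitely many $h>0$*
$$\lim_{t\to\infty}P(Y_t=0)=\begin{cases}0&\text{if }h\in J,\\1&\text{if }h\notin J.\end{cases}$$

**Proof:** Choose $\delta>0$ such that $\delta<(1-\alpha)h_-$ and $\alpha h_++\delta\le m$ for every interval $(h_-,h_+)$ of $J$. For each interval put $\kappa=\alpha h_-$ and $\mu=\alpha h_++\delta$, and attach a hexagon $0,1,2,3,4,5$ to the common vertex $0$. The table gives $V_s-\delta$ on this hexagon. We interpolate linearly between the rows.

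| $s$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $0$ | $\mu$ | $0$ | $2\mu$ | $0$ | $0$ |
| $0.1$ | $\mu$ | $0$ | $2\mu$ | $0$ | $\mu$ |
| $0.2$ | $2\mu$ | $\mu$ | $2\mu$ | $0$ | $\mu$ |
| $0.3$ | $2\mu$ | $\mu$ | $\mu+\kappa$ | $0$ | $\mu$ |
| $0.4$ | $2\mu$ | $\mu$ | $2\mu$ | $0$ | $\mu$ |
| $0.5$ | $0$ | $0$ | $2\mu$ | $0$ | $\mu$ |

The second half of the cycle is the mirror image, $V_{s+1/2}(x)=V_s(6-x)$. All depths are at most $\mu\le m$. The wells $2$ and $4$ are emptied into $0$ in turn, but each first has an opportunity to hand the process to the other.

By Lemma 3.1 we may assume that $\theta$ is regular and differs from all the numbers $\kappa$, $\mu$ and $\mu-\delta$. The flooded landscape equals $\theta$ on $G$ and is at least $\theta+\delta$ on every other lake. So every history from $G$ to another lake costs at least $\delta$.

If $\theta>\mu$, the hexagon has no lake of its own. If $\theta<\mu$, its own lakes can only be $\{2\}$ and $\{4\}$, and at phase $0$ there is just $B=\{2\}$. We distinguish two cases.

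*Case $\theta<\kappa$.* A history can wait at $2$ until the phase in $(0.4,0.5)$ at which $V_s(1)-V_s(2)=\theta$. It then moves to $0$ at no cost. So $\hat c(B,G)=0$ and $\hat m(B)=0$.

*Case $\kappa<\theta<\mu$.* Let $R_s$ be $\{2\}$ on $[0,0.1)$, $\{2,3,4\}$ on $[0.1,0.3)$ and $\{4\}$ on $[0.3,0.5]$, and extend this by the mirror symmetry. Near $s=0.3$ neither $2$ nor $3$ lies in a lake, so a history cannot leave $R_s$ by waiting. Every edge out of $R_s$ raises $V_s$ by at least $\mu$, and hence raises $V_s^\theta$ by at least $\mu-\theta$. The path $2,1,0$ at phase $0$ costs exactly $\mu-\theta$. Thus
$$\min_{L\ne B}\hat c(B,L)=\hat c(B,G)=\mu-\theta .$$
On the other hand, take the path $0,5,4$ just after $V_s(5)-V_s(4)$ has passed $\theta$ in $(0,0.1)$. Its cost is arbitrarily close to $\delta$. Wait at $4$ until $s=0.1$. From then on, a continuation of sufficiently small cost stays in $R_s$. Hence $\hat c(G,B)=\delta$.

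If $h>h_+$, then $\mu-\theta<\delta$, and so $\hat m(B)=\mu-\theta<\delta<H$. If $h_-<h<h_+$, then $\mu-\theta>\delta$. In that case $G\to_\delta B$ but not conversely, and so $\hat m(G)=\delta<H$.

By Lemma 2.2(b) some lake has infinite dynamic depth. For $h\notin J$ this lake is $G$, and all others have dynamic depth less than $H$. So (C) holds and $P(Y_t=0)\to1$.

For $h\in(h_-,h_+)$ it is the lake $B$ of the corresponding hexagon, and again all others have dynamic depth less than $H$. Every history from $B$ to $0$ costs at least $\mu-\theta$. Thus $W_s(0)>0$, and $P(Y_t=0)\to0$ along each noncritical phase. By Lemma 2.5, a process at $0$ is still at $0$ at a slightly later phase with probability tending to one. This extends the conclusion to the critical phases. □

The last theorem shows that the sum in (14) cannot be avoided, even if every single well is only slightly deeper than $\theta$. The example is a discrete version of the travelling potentials in the theory of Brownian motors (see Reimann (2002)).

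**Theorem 4.2** *Fix $\alpha$ and $h$. Let $\delta_0>0$, $m>\theta$ and $S>\min\{\delta_0,H\}$. There is a piecewise linear loop on a path, with unique global minimum $0$ and all other depths at most $m$, that satisfies (14) with the constants $S$ and $\delta_0$ and for which*
$$\liminf_{t\to\infty}P(Y_t=0)<1 .$$

**Proof:** Let $\psi$ have period $4$, equal $0$ on $[0,1]$ and $1$ on $[2,3]$, and be linear in between. On the path $X=\{0,1,\dots,4k+5\}$ put
$$V_s(0)=0,\qquad V_s(x)=\delta+\mu\,\psi(x-4s)\quad(x\ge1).$$
Taking $k$ large, we can choose $\delta\ge\delta_0$ and $\mu\in(\theta,m)$ such that
$$\min\{\delta,H\}<k(\mu-\theta),\qquad(k+2)(\mu-\theta)<S.\tag{16}$$
By Lemma 3.1 we can make $\theta$ regular by multiplying $\delta$ and $\mu$ by a common factor slightly larger than one. This preserves the strict inequalities. There are at most $k+2$ wells besides $0$, each of depth at most $\mu$. So (14) holds.

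At phase $s$ the wave has troughs $[\rho,\rho+1]$ and crests $[\rho+2,\rho+3]$, where $\rho\in4s+4\mathbb Z$. No lake meets a crest. So a point $x\ge1$ of a lake lies in $(\rho-1,\rho+2)$ for a unique such $\rho$. Let $\nu(s,x)$ be the minimum of $k$ and the number of troughs with left endpoint in $[2,\rho]$. Put $\nu(s,0)=0$. Then $\nu=0$ on $G$. While a history waits, $\rho$ increases, so $\nu$ does not decrease.

A trough with $2\le\rho<4k+2$ contains a vertex of energy $\delta$, and both adjacent crests contain a vertex of energy $\delta+\mu$. Passing from this trough over either crest therefore costs at least $\mu-\theta$. This has two consequences. First, a history that lowers $\nu$ by $i$ costs at least $i(\mu-\theta)$. Second, a history that starts with $\nu\ge1$ and costs less than $\mu-\theta$ is carried to $\nu=k$ within $k$ cycles and remains there.

At phase $0$ the lakes are $G$ and the sets $\{4j,4j+1\}$, $1\le j\le k+1$. Call a lake *top* if $\nu=k$ and *intermediate* if $1\le\nu<k$. A sequence of lakes from a top lake to $G$ has $\hat c$-cost at least $k(\mu-\theta)$. Since $p>k$, each step from an intermediate lake to an intermediate lake costs at least $\mu-\theta$, also when the two coincide. So passages of more than $k+2$ steps through intermediate lakes have exponent at least $k(\mu-\theta)$ as well. Decomposing a passage to $G$ at its last visit to a top lake, we obtain from Lemma 2.1
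$$\hat d^a(L,G)\ge k(\mu-\theta)-a\qquad\text{for every top lake }L.\tag{17}$$

For $1/4\le s\le1/2$ the vertex $2$ has energy $\delta$, while $V_s(1)$ rises from $\delta$ to $\delta+\mu$. Just after $V_s(1)$ has passed $\delta+\theta$, the path $0,1,2$ leads into a new lake at a cost arbitrarily close to $\delta$. At $s=1/2$ this lake has $\nu=1$. Hence $\hat c(G,L)\le\delta$ for some top lake $L$.

If $H<k(\mu-\theta)$, then by (17) and Lemma 3.3, with positive probability $Z_j\ne G$ for all large $j$.

Otherwise (16) gives $\delta<k(\mu-\theta)\le H$. Every history from $G$ to another lake costs at least $\delta$, so $G\to_\delta L$. By (17) the converse relation fails. Thus $\hat m(G)\le\delta<H$, and Lemma 2.2(a) yields $\liminf_jP(Z_j=G)=0$.

In both cases the assertion follows, because $Z_j=G$ whenever $Y$ is at $0$ at the beginning of $I_j$. □
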